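\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\spe}{sp}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Sets of uniqueness and admissible reference signals]{Sets of Uniqueness Do Not Guarantee Admissible Reference Signals in State Feedback Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} {\small
In this paper, we ask which spectra force an isometric exosystem to generate admissible reference signals, the hypothesis used to deduce the second regulator equation from asymptotic tracking. For exosystems on Hilbert spaces, they are the sets that carry no Rajchman measure. For exosystems on Banach spaces, they include the closed countable unions of $H^{(d)}$-sets, and they must be sets of uniqueness. Our main result is that uniqueness is not sufficient, even on reflexive spaces. For every $p>0$ we construct a compact set of uniqueness which contains the spectrum of a nonzero bounded signal that is $p$-integrable on $(0,\infty)$. We likewise obtain a set of uniqueness in the circle which supports a nonzero pseudomeasure with $p$-summable positive Fourier coefficients. Applications to the necessity of the regulator equations are given.
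}

\section{INTRODUCTION}
We consider a linear plant
\begin{equation}\label{plant}
\left\{\begin{array}{ccll}
\dot z(t)&=&Az(t)+Bu(t)+Pw(t),&t\geq0,\\
y(t)&=&Cz(t),&t\geq0,
\end{array}\right.
\end{equation}
whose disturbance $Pw(t)$ and reference signal $y_r(t)$ are produced by the exosystem
\begin{equation}\label{exo}
\left\{\begin{array}{ccll}
\dot w(t)&=&Sw(t),&t\in\R,\\
y_r(t)&=&Qw(t),&t\in\R.
\end{array}\right.
\end{equation}
The variables $z,u,y,w$ lie in complex Banach spaces $Z,U,Y,W$, with $Y\neq\{0\}$. The operator $A$ is the generator of a $C_0$-semigroup, $S$ is the generator of a $C_0$-group of isometries $T_S(t)$, and $B,C,P,Q$ are bounded.

We say that a control law $u=Kz+Lw$, with $K$ and $L$ bounded, \emph{regulates} the plant if $A+BK$ generates a bounded polynomially stable semigroup and the error $e(t)=y(t)-y_r(t)$ tends to $0$ as $t\to+\infty$ for all initial states. No rate is imposed on $e(t)$. Such laws are usually obtained in the form $L=\Gamma-K\Pi$ from bounded solutions of the regulator equations
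\begin{equation}\label{regeq}
\left\{\begin{array}{ccll}
A\Pi+B\Gamma+P&=&\Pi S&\text{on }D(S),\\
C\Pi&=&Q&\text{on }W.
\end{array}\right.
\end{equation}

For finite-dimensional exosystems and exponentially stable closed loops, the necessity of \eqref{regeq} is due to Francis \cite{Francis} and to Byrnes et al.\ \cite{Byrnes}. General exosystems were treated by Immonen \cite{Immonen} under strong stability, and by Boulite, Bouslous, Maniar and Saij \cite{BBMS} under polynomial stability. In \cite[Theorem 4.7]{BBMS}, the first equation comes from the assumption that $BL+P$ is \emph{conform}. By \cite[Lemma 4.2]{BBMS}, this means that
\begin{equation}\label{sylv}
\Pi S=(A+BK)\Pi+BL+P\quad\text{on }D(S)
\end{equation}
has a solution $\Pi\in\mathcal L(W,Z)$. The second equation comes from Immonen's assumption that the exosystem \emph{generates admissible reference signals}, that is, none of its nonzero signals dies out as $t\to+\infty$. The criteria for this property listed in \cite[Proposition 4.6]{BBMS} all involve almost periodicity or a countable spectrum. This suggests a question: for which closed sets $E\subset\R$ does $\sigma(S)\subset iE$ imply admissibility?

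There is a natural candidate. The sets that contain the spectrum of no nonzero signal dying out in \emph{both} time directions are the sets of uniqueness of the theory of trigonometric series. Moreover, by a theorem of Rajchman \cite{Rajchman}, the Fourier transform of a measure cannot die out in one direction only. One may therefore expect the answer to be the sets of uniqueness. We show that it is a strictly smaller class.

The closest earlier work belongs to harmonic analysis. Kozma and Olevskii \cite[Section 5]{KOsurvey} asked whether a set of uniqueness can support a nonzero distribution whose Fourier coefficients tend to zero on one side. If the coefficients may be unbounded on the other side, an example on a Kronecker set goes back to Esterle \cite{Esterle}. It gives no signal of \eqref{exo}, and it cannot be made bounded, because every pseudomeasure on a Kronecker set is a measure. Kozma and Olevskii \cite{KOnull} constructed singular distributions whose coefficients are square summable on one side and tend to zero on both, so that their supports are sets of multiplicity. Recently, Limani and Persson \cite{LP} and Bergqvist, Limani and Malman \cite{BLM} separated one-sided from two-sided uniqueness for $\ell^q$, $q<2$, and for weighted $\ell^2$ spaces, on sets of positive measure. We know of no earlier example with bounded coefficients on a set of uniqueness. Corollary \ref{circle} gives one whose decaying half lies in $\ell^p$, for any prescribed $p>0$.

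In Section 2 we reduce the question to scalar signals and show that it is equivalent to a question on the necessity of \eqref{regeq}. Section 3 gives sufficient conditions that allow uncountable spectra. In Section 4 we settle the Hilbert case and prove the main results, Theorems \ref{signal} and \ref{main}. They yield a non-admissible exosystem on a reflexive space, with spectrum in a set of uniqueness, which becomes admissible when time is reversed. We close with two examples.

\section{Preliminaries on spectra of reference signals}
Let $BUC$ be the space of bounded uniformly continuous functions $v:\R\to\C$, with the supremum norm $\|v\|$. Its subspaces $C_0^+$ and $C_0$ consist of the functions that tend to zero as $t\to+\infty$ and as $|t|\to\infty$, respectively. The spectrum $\spe(v)$ is the support of the distributional Fourier transform of $v$, normalized by $\spe(e^{i\xi t})=\{\xi\}$. The letter $E$ always denotes a closed subset of $\R$.

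We use three standard facts. First, the condition $\spe(v)\subset E$ is preserved by translations, linear combinations and bounded pointwise limits. Second, if $\spe(v)\subset[0,1]$, then $\|v'\|\leq\|v\|$ by Bernstein's inequality. Third, $\sigma(S)\subset iE$ if and only if $\spe(QT_S(\cdot)w)\subset E$ for all $w\in W$ and $Q\in W^*$; see \cite[Chapter 8]{Davies}.

The set $E$ is a \emph{set of uniqueness} if no nonzero $v\in C_0$ has $\spe(v)\subset E$. For $E\subset[0,1]$ this agrees with the classical notion on $\T=\R/2\pi\Z$, namely that $E$ supports no nonzero distribution whose Fourier coefficients tend to zero as $|n|\to\infty$ \cite{KL}. Indeed, if $v$ is the Fourier transform of a distribution on $[0,1]$, then $v(t)=\sum_nv(n)\kappa(t-n)$ for a fixed Schwartz function $\kappa$. A \emph{pseudomeasure} on $\T$ is a distribution with bounded coefficients.

For a function $g$ on $\T^d$, we write $\hat g(n)$, $n\in\Z^d$, for its Fourier coefficients and $\|\hat g\|_p$ for their $\ell^p$ norm. If $g$ is smooth and $\nu\in\R^d$, we put
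$$D_g^\nu v(t)=\sum_{n\in\Z^d}\hat g(n)\,v(t+n\cdot\nu),\qquad v\in BUC.$$
This operator multiplies the Fourier transform of $v$ by $g(\xi\nu)$, where $\xi\nu$ is taken modulo $2\pi\Z^d$. Hence
\begin{equation}\label{Dprop}
\|D^\nu_gv\|\leq\|\hat g\|_1\|v\|,\qquad
\spe(D_g^\nu v)\subset\{\xi\in\spe(v):\ \xi\nu\in\supp g\}.
\end{equation}

\begin{defn}
Following \cite{Immonen}, the exosystem \eqref{exo} \emph{generates admissible reference signals} if, for all $w\in W$ and all $Q\in\mathcal L(W,Y)$, the relation $\lim_{t\to+\infty}QT_S(t)w=0$ implies $Qw=0$. We call the set $E$ \emph{admissible} if every exosystem with $\sigma(S)\subset iE$ has this property.
\end{defn}

By the Hahn--Banach theorem, it is enough to test $Y=\C$.

\begin{prop}\label{equiv}
The following assertions are equivalent.
\begin{itemize}
\item[(i)] $E$ is admissible.
\item[(ii)] No nonzero $h\in C_0^+$ has $\spe(h)\subset E$.
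\item[(iii)] Whenever $\sigma(S)\subset iE$, the law $u=Kz+Lw$ regulates a plant \eqref{plant}, and $BL+P$ is conform, the equations \eqref{regeq} have a solution with $L=\Gamma-K\Pi$.
\end{itemize}
\end{prop}
\begin{proof}
The third fact above shows that (ii) implies (i).

That (i) implies (iii) is the argument of \cite[Theorem 4.7]{BBMS}. If $\Pi$ solves \eqref{sylv}, then the first equation of \eqref{regeq} holds with $\Gamma=L+K\Pi$. Moreover, $z(t)=\Pi T_S(t)w$ is a closed-loop trajectory with error $(C\Pi-Q)T_S(t)w$. By admissibility, $C\Pi=Q$.

Assume (iii). Let $T_S(t)v=v(\cdot+t)$ and $Qv=v(0)$ on the space $W=\{v\in C_0^+:\spe(v)\subset E\}$. The law $u=0$ regulates the scalar plant $\dot z=-z+u$, $y=z$, and $BL+P=0$ is conform. So \eqref{regeq} holds with $\Gamma=0$, which gives $\Pi=Q$ and $Q(S+I)=0$. Since $S+I$ is onto, $Q=0$, and therefore $W=\{0\}$.
\end{proof}

\section{Sufficient conditions for admissibility}
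In this section we show that the classical examples of sets of uniqueness are admissible. The method is a standard one. For related one-sided results, see Kahane and Katznelson \cite{KK}, and Esterle, Strouse and Zouakia \cite{ESZ}, who treat all distributions on the Cantor sets of ratio $1/3,1/4,\dots$

\begin{defn}
The set $E$ is of \emph{type $H^{(d)}$} if there are a nonempty open set $V\subset\T^d$ and vectors $\nu_k\in\R^d$ such that $|n\cdot\nu_k|\to\infty$ for every $n\in\Z^d\setminus\{0\}$, and $\xi\nu_k\notin V$ for all $\xi\in E$ and all $k$.
\end{defn}

\begin{lem}\label{Hd}
Every set of type $H^{(d)}$ is admissible.
\end{lem}
\begin{proof}
Let $h\in C_0^+$ and $\spe(h)\subset E$. By translation, it suffices to show that $h(0)=0$. After passing to a subsequence, $n\cdot\nu_k$ tends to $+\infty$ or to $-\infty$ for each $n\neq0$. The set $\mathcal P$ of those $n$ for which the limit is $+\infty$ is closed under addition, and $\Z^d\setminus\{0\}$ is the disjoint union of $\mathcal P$ and $-\mathcal P$.

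Take a smooth function $\chi$, equal to $1$ near $\T^d\setminus V$, with $\supp\chi\neq\T^d$. Some real trigonometric polynomial of mean zero is at most $-1$ on $\supp\chi$. Write it as $\re H$, where the polynomial $H$ has its frequencies in $\mathcal P$. For $\lambda>0$, the function $F=e^{\lambda H}$ has $\hat F(0)=1$, and its other frequencies lie in $\mathcal P$. Thus $D_F^{\nu_k}h(0)\to h(0)$ by dominated convergence. On the other hand, $D_F^{\nu_k}h=D_{\chi F}^{\nu_k}h$ by \eqref{Dprop}. It follows that
$$|h(0)|\leq\|\widehat{\chi F}\|_1\|h\|\leq c\,\|\chi F\|_{C^d}\|h\|\leq c'(1+\lambda)^de^{-\lambda}\|h\|,$$
and we let $\lambda\to\infty$.
\end{proof}

A localization now gives the criterion we are after.

\begin{thm}\label{suff}
If the closed set $E$ is covered by countably many sets of type $H^{(d)}$, where $d$ may vary, then $E$ is admissible.
\end{thm}
\begin{proof}
Suppose that $0\neq h\in C_0^+$ and $\spe(h)\subset E$. By Baire's theorem, there is an open interval $I$ such that $I\cap\spe(h)$ is nonempty and lies in one of the covering sets. Let $\kappa$ be a Schwartz function whose Fourier transform is supported in $I$ and is nonzero at some point of $\spe(h)$. Then $\kappa*h$ is a nonzero element of $C_0^+$ with spectrum in $I\cap\spe(h)$. This contradicts Lemma \ref{Hd}.
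\end{proof}

Since a point is of type $H^{(1)}$, every closed countable set is admissible. In particular, the restriction concerning $c_0$ in \cite[Proposition 4.6]{BBMS} is not needed.

\section{Necessary conditions for admissibility}
By Proposition \ref{equiv}, an admissible set is a set of uniqueness. In this section we examine whether this necessary condition is sufficient. On Hilbert spaces even less is enough. A finite positive measure is called a \emph{Rajchman measure} if its Fourier transform is in $C_0$.

\begin{prop}\label{hilbert}
All exosystems on Hilbert spaces with $\sigma(S)\subset iE$ generate admissible reference signals if and only if $E$ carries no nonzero Rajchman measure.
\end{prop}
\begin{proof}
If $\mu$ is such a measure, then multiplication by $e^{i\xi t}$ on $L^2(\mu)$ is not admissible. Conversely, by the spectral theorem, a scalar signal has the form $\int_Ee^{i\xi t}d\mu(\xi)$ with a complex measure $\mu$. Suppose that it is in $C_0^+$; we follow Rajchman's argument. The transform of $\phi\mu$ is in $C_0^+$ for every linear combination $\phi$ of characters, and hence, by density, for every $\phi\in L^1(|\mu|)$. In particular this holds for $|\mu|$, whose transform has even modulus. So $|\mu|$ is a Rajchman measure on $E$, and $\mu=0$.
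\end{proof}

We turn to Banach spaces. The construction uses pairs of functions $f,g$ on a torus, with mean $1$ and disjoint supports. A uniform bound on $\|\hat f\|_1$ will give uniqueness, and the smallness of $\hat g$ on a half-space will give decay. The function $g$ is first placed on a level set of an average of cosines. Such averages go back to Piatetski-Shapiro and Kaufman; see Lev and Olevskii \cite{LO}. Representing a distribution on a level set by an integral of exponentials is Malliavin's device \cite{Malliavin}.

From now on $a=1/10$, and $N$ is a positive multiple of $10$. We put
$$\psi(x)=\exp(2ae^{ix}),\qquad \rho_N(x_1,\dots,x_N)=\prod_{j=1}^N\psi(x_j),$$
$$s(n)=n_1+\dots+n_N,\qquad \Lambda_N=\{n\in\Z^N\setminus\{0\}:\ s(n)\leq0\}.$$
Thus $\hat\rho_N(n)=(2a)^{s(n)}/\prod_jn_j!$ if all $n_j\geq0$, and $\hat\rho_N(n)=0$ otherwise. For $\zeta=\lambda+i\mu=re^{i\theta}$ let
$$\eta_\zeta(x)=e^{i(\lambda\cos x+\mu\sin x)},\qquad\text{so that}\qquad\hat\eta_\zeta(m)=i^mJ_m(r)e^{-im\theta},$$
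where $J_m$ is the Bessel function. We need Landau's inequality \cite{Landau},
\begin{equation}\label{landau}
\sup_m|J_m(r)|\leq0.8\,r^{-1/3},\qquad r>0.
\end{equation}
The power series of $J_0$ and the bound $|J_m(r)|\leq(r/2)^{|m|}/|m|!$ also give
\begin{equation}\label{small}
1-r^2/4\leq J_0(r)\leq e^{-r^2/4},\qquad |J_m(r)|\leq r^{|m|}J_0(r),\qquad0\leq r\leq1.
\end{equation}
Finally, by Parseval's identity,
\begin{equation}\label{four}
\|\hat\eta\|_4\leq\|\hat\eta\|_\infty^{1/2}\qquad\text{whenever }|\eta|\leq1.
\end{equation}

\begin{lem}\label{model}
Let $\Sigma=\{\lambda+i\mu:|\mu|\leq1\}$ and $I_N=2\pi\int_0^1J_0(r)^Nr\,dr$. The integral
\begin{equation}\label{gamma}
\gamma_N(n)=\frac1{I_N}\iint_\Sigma e^{-iaN\zeta}\prod_{j=1}^N\hat\eta_\zeta(n_j)\,d\lambda\,d\mu
\end{equation}
converges absolutely in $\ell^4(\Z^N)$. As $N\to\infty$,
$$\|\gamma_N-\hat\rho_N\|_\infty\to0\qquad\text{and}\qquad\sum_{n\in\Lambda_N}|\gamma_N(n)|^4\to0.$$
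\end{lem}
\begin{proof}
Here $c$ denotes absolute constants. Replacing $r$ by $r/\sqrt N$ and using \eqref{small}, we see that $NI_N\to4\pi$. By \eqref{landau} and \eqref{four}, $\|\hat\eta_\zeta\|_4\leq0.9\,|\zeta|^{-1/6}$. Hence the part of \eqref{gamma} where $|\zeta|>1$ has $\ell^4$ norm at most
$$\frac{(0.9\,e^a)^N}{I_N}\iint_{\Sigma\cap\{|\zeta|>1\}}|\zeta|^{-10/6}\,d\lambda\,d\mu.$$
This tends to zero because $0.9\,e^a<1$. It remains to study the part $\gamma_N^0$ where $|\zeta|\leq1$, on which the integrand is bounded in $\ell^4$.

Write $s=s(n)$. Since $e^{-iaN\zeta}$ is holomorphic, integration in $\theta$ gives $\gamma_N^0(n)=0$ for $s<0$, and
\begin{equation}\label{radial}
\gamma_N^0(n)=\frac{2\pi}{I_N}\int_0^1\frac{(aNr)^s}{s!}\prod_{j=1}^NJ_{n_j}(r)\,r\,dr,\qquad s\geq0.
\end{equation}
By \eqref{small}, the product has modulus at most $r^{\sum|n_j|}e^{-Nr^2/4}$. We always have $\sum|n_j|\geq s$, and $\sum|n_j|\geq s+2$ if some $n_j$ is negative. With $Nr^2/4$ as the new variable, we obtain $|\gamma_N^0(n)|\leq c(4a)^s$ in general, and
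$$|\gamma_N^0(n)|\leq c(s+1)(4a)^s/N\qquad\text{if some }n_j<0.$$
For the first limit it therefore suffices to consider those $n$ with all $n_j\geq0$ and with $s$ bounded. Their nonzero coordinates form finitely many patterns. For each pattern, the scaling $r\mapsto r/\sqrt N$ and dominated convergence give
$$\gamma_N^0(n)\longrightarrow\frac12\int_0^\infty\frac{(ar^2/2)^s}{s!\prod_jn_j!}\,e^{-r^2/4}\,r\,dr=\frac{(2a)^s}{\prod_jn_j!}.$$
This proves the first limit.

For the second, only $s=0$ is left. For $r\leq1$, the identity $\sum_mJ_m^2=1$ and \eqref{small} give
$$\sum_mJ_m^4\leq J_0^2\leq e^{-r^2/2},\qquad\sum_{m\neq0}J_m^4\leq(1-J_0^2)^2\leq r^4.$$
Hence $\sum_{n\neq0}\prod_jJ_{n_j}(r)^4\leq Nr^4e^{-(N-1)r^2/2}$. Minkowski's inequality in \eqref{radial} yields
$$\Big(\sum_{n\in\Lambda_N}|\gamma_N^0(n)|^4\Big)^{1/4}\leq cN^{5/4}\int_0^\infty r^2e^{-(N-1)r^2/8}\,dr\leq cN^{-1/4}.\qedhere$$
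\end{proof}

Formally, $\gamma_N$ is the coefficient sequence of a distribution on the hypersurface $\sum_j\cos x_j=aN$. To prove uniqueness, however, we need a function that vanishes on a whole neighbourhood of the support. We obtain one by replacing the cosine with a staircase.

\begin{lem}\label{stair}
For every $\varepsilon>0$ there are $N\geq1/\varepsilon$ and $f,g\in C^\infty(\T^N)$ with disjoint supports such that $\hat f(0)=\hat g(0)=1$ and
$$\|\hat f\|_1\leq21,\qquad\|\hat g-\hat\rho_N\|_\infty\leq\varepsilon,\qquad\sum_{n\in\Lambda_N}|\hat g(n)|^4\leq\varepsilon.$$
\end{lem}
\begin{proof}
Fix $N$. For a large integer $q$, let $b_q(x)$ be the point of $q^{-1}\Z$ nearest to $\cos x$. This step function has $4q$ jumps. It has mean zero, since $b_q(x+\pi)=-b_q(x)$ almost everywhere. Put $\sigma=q^{-3/2}$ and $\phi_q=b_q*\beta_q$, where $\beta_q\geq0$ is a smooth function of mean $1$, supported in $[-\sigma,\sigma]$, with $\|\hat\beta_q\|_2\leq c\sigma^{-1/2}$. Since $|b_q-\cos|\leq1/q$, the Cauchy--Schwarz inequality gives
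$$\|\hat\phi_q\|_1\leq1+cq^{-1}\sigma^{-1/2}\leq2$$
for large $q$. Thus the function
$$f_q(x)=1-\frac1{aN}\sum_{j=1}^N\phi_q(x_j)$$
has mean $1$, and $\|\hat f_q\|_1\leq21$.

Let $0\leq\chi_q\leq1$ be smooth, equal to $0$ within distance $2\sigma$ of the jumps and to $1$ beyond distance $3\sigma$. The set where $\chi_q\neq1$ has measure $O(q^{-1/2})$. Define the smooth functions
$$\eta^q_\zeta(x)=\chi_q(x)e^{i(\lambda b_q(x)+\mu\sin x)},\qquad
g_q(x)=\frac1{I_N}\int_{-1}^1\int_{-\pi q}^{\pi q}e^{-iaN\zeta}\prod_{j=1}^N\eta_\zeta^q(x_j)\,d\lambda\,d\mu.$$
The number $\sum_jb_q(x_j)-aN$ belongs to $q^{-1}\Z$, and the integral in $\lambda$ vanishes unless this number is zero. At a point $x\in\supp g_q$ we therefore have $x_j\in\supp\chi_q$ for all $j$, and $\sum_jb_q(x_j)=aN$. Near $x_j$, the function $\phi_q$ is constant and equal to $b_q(x_j)$. So $f_q$ vanishes near $x$, and the supports of $f_q$ and $g_q$ are disjoint.

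We claim that $\hat g_q\to\gamma_N$ in $\ell^4$ as $q\to\infty$. For fixed $\zeta$ we have $\eta_\zeta^q\to\eta_\zeta$ in $L^2(\T)$, so the coefficients of the integrands converge in $\ell^4$. In view of \eqref{four} and $N>6$, the claim follows by dominated convergence once we show that
\begin{equation}\label{dom}
\|\hat\eta_\zeta^q\|_\infty\leq c|\lambda|^{-1/3},\qquad0<|\lambda|\leq\pi q,
\end{equation}
with an absolute constant $c$.

Omitting $\chi_q$ changes each coefficient by $O(q^{-1/2})$, which is $O(|\lambda|^{-1/3})$. Let $\omega$ be the $1$-periodic function equal to $e^{-i\lambda t/q}$ for $|t|<1/2$. Its Fourier coefficients satisfy $|\omega_0|\leq1$ and $|\omega_k|\leq1/|k|$ for $k\neq0$, and its Fourier series converges boundedly. Since $e^{i\lambda b_q(x)}=e^{i\lambda\cos x}\omega(q\cos x)$, we have
$$e^{i(\lambda b_q(x)+\mu\sin x)}=\sum_{k\in\Z}\omega_k\,\eta_{\zeta+2\pi kq}(x)$$
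boundedly almost everywhere. As $|\lambda+2\pi kq|\geq|k\lambda|$, inequality \eqref{landau} bounds every coefficient of this function by $|\lambda|^{-1/3}\big(1+\sum_{k\neq0}|k|^{-4/3}\big)$. This proves \eqref{dom} and the claim.

By Lemma \ref{model}, the functions $f=f_q$ and $g=g_q/\hat g_q(0)$ have the required properties if first $N$ and then $q$ are taken large.
\end{proof}

One more variable lowers the exponent from $4$ to any $p>0$. We regard $\rho_N$ as a function on $\T^{N+1}$ that does not depend on the last variable, and put
$$\mathcal P_N=\{(n,m)\in\Z^N\times\Z:\ m>0,\ \text{or}\ m=0\ \text{and}\ s(n)>0\}.$$

\begin{lem}\label{block}
Let $0<p\leq1$. There is a constant $M_p$ with the following property. For every $\varepsilon>0$ there are $N\geq1/\varepsilon$ and $f,g\in C^\infty(\T^{N+1})$ with disjoint supports such that $\hat f(0)=\hat g(0)=1$ and
$$\|\hat f\|_1\leq M_p,\qquad\|\hat g-\hat\rho_N\|_\infty\leq\varepsilon,\qquad\sum_{(n,m)\notin\mathcal P_N\cup\{0\}}|\hat g(n,m)|^p\leq\varepsilon.$$
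\end{lem}
\begin{proof}
Let $H$ be the trigonometric polynomial with positive frequencies whose real part is $1$ minus a Fej\'er kernel of high order. Then $\re H\leq1$ on $\T$, and $\re H\leq-1-8/p$ on some open arc $I$. Choose $\chi,\kappa\in C^\infty(\T)$, supported in $I$, such that $0\leq\chi\leq1$, $\chi=1$ near $\supp\kappa$, and $\hat\kappa(0)=1$. These choices depend only on $p$.

For $0<\delta\leq1$ let $F_\delta=\delta^{-H/2}$. Then $|F_\delta|\leq\delta^{-1/2}$, $\hat F_\delta(0)=1$, and $\hat F_\delta(m)=0$ for $m<0$. On $I$ we have $|F_\delta|\leq\delta^{1/2+4/p}$, and differentiation only produces powers of $\log(1/\delta)$. Thus $\|\chi F_\delta\|_{C^l}\leq c_{l,p}\,\delta^{4/p}$ for every $l$. Taking $l>1/p$, we get
\begin{equation}\label{cut}
\sum_{m\in\Z}|\widehat{\chi F_\delta}(m)|^p\leq c_p\,\delta^4.
\end{equation}

Let $N,f_0,g_0$ be given by Lemma \ref{stair} for some $\varepsilon_0<\min(1,\varepsilon)$. Put $\delta_n=|\hat g_0(n)|$ and $\Lambda=\{n\in\Lambda_N:\delta_n\neq0\}$. For $(x,x')\in\T^N\times\T$ define
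\begin{align*}
f(x,x')&=f_0(x)\kappa(x'),\\
g(x,x')&=g_0(x)-(1-\chi(x'))\sum_{n\in\Lambda}\hat g_0(n)e^{in\cdot x}F_{\delta_n}(x').
\end{align*}
The series converges in every $C^l$, because $\delta_n^{1/2}$ decreases faster than any power of $|n|$. For $x'$ near $\supp\kappa$ we have $g(x,x')=g_0(x)$, so the supports of $f$ and $g$ are disjoint. Both functions have mean $1$, and $\|\hat f\|_1\leq21\|\hat\kappa\|_1=:M_p$.

If $n\notin\Lambda$, the coefficient of $g-g_0$ at $(n,m)$ is zero. If $n\in\Lambda$, its modulus is at most $\delta_n^{1/2}\leq\varepsilon_0^{1/8}$. Hence $\|\hat g-\hat\rho_N\|_\infty\leq\varepsilon_0+\varepsilon_0^{1/8}$.

Now let $(n,m)\notin\mathcal P_N\cup\{0\}$, so that $m\leq0$. If $n\notin\Lambda$, then $\hat g(n,m)=0$. If $n\in\Lambda$, the constant term of $F_{\delta_n}$ cancels the contribution of $g_0$, and
$$\hat g(n,m)=\hat g_0(n)\,\widehat{\chi F_{\delta_n}}(m).$$
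By \eqref{cut}, the sum in the statement is at most $c_p\sum_{n\in\Lambda}\delta_n^4\leq c_p\varepsilon_0$. It remains to take $\varepsilon_0$ small.
\end{proof}

Recall that $h\in BUC$ is \emph{weakly almost periodic} if its translates form a relatively weakly compact set. These functions form a closed subspace $WAP$ of $BUC$, which contains the Fourier transforms of all finite measures \cite{Eberlein}. We can now construct the signal.

\begin{thm}\label{signal}
For every $p>0$ there are a compact set $E\subset[0,1]$ and a function $h\in BUC$, with $h(0)\neq0$ and $\spe(h)\subset E$, such that the following hold.
\begin{itemize}
\item[(a)] $E$ is a set of uniqueness. More precisely, there is $M$ such that $\|v\|\leq M\limsup_{|t|\to\infty}|v(t)|$ for all $v\in BUC$ with $\spe(v)\subset E$.
\item[(b)] $h\in C_0^+$, $\int_0^\infty|h(t)|^p\,dt<\infty$ and $\sum_{n\geq0}|h(n)|^p<\infty$.
\item[(c)] $h$ is weakly almost periodic.
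\item[(d)] There are operators $V_k$, each an average of finitely many translations $v\mapsto v(\cdot-t)$ with $t\geq k$, such that $\|V_kh-h/5\|\to0$.
\end{itemize}
In particular, there is a compact set of uniqueness which is not admissible.
\end{thm}
\begin{proof}
Since $h$ is to be bounded, we may assume that $p\leq1$.

\emph{Step 1: the frequencies.} Given $N$ and a positive integer $R$, put
$$\nu(R)=(R^{N+1}+R,\ R^{N+1}+R^2,\ \dots,\ R^{N+1}+R^N,\ R^{N+2})\in\Z^{N+1}.$$
As $R\to\infty$, we have $|n\cdot\nu(R)|\to\infty$ for every $n\in\Z^{N+1}\setminus\{0\}$, and $n\cdot\nu(R)\to+\infty$ for $n\in\mathcal P_N$. Consequently,
\begin{equation}\label{sep}
\limsup_{R\to\infty}\|D_g^{\nu(R)}v\|\leq\|\hat g\|_\infty\|v\|,\qquad g\in C^\infty(\T^{N+1}),\quad v\in C_0.
\end{equation}
Indeed, if $g$ is a polynomial and $v$ has compact support, the translates involved are eventually disjointly supported. The general case follows from the norm bound in \eqref{Dprop}. By that bound and compactness, \eqref{sep} is uniform when $g$ and $v$ range over the unit spheres of finite-dimensional spaces.

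\emph{Step 2: the induction.} For $\tau\in\C$ let $\psi_\tau=\re\psi+\tau\im\psi$, so that $\psi_i=\psi$. Let $\mathfrak m$ be the sum of Lebesgue measure and the counting measure of $\Z$. Choose a smooth $\varphi\geq0$ of integral $1$, supported in $[0,1]$. Put $h_0(t)=\int\varphi(\xi)e^{i\xi t}d\xi$ and $\mathcal V_0=\C h_0$.

Suppose that a finite-dimensional space $\mathcal V_{k-1}$ of Schwartz functions and an element $h_{k-1}\in\mathcal V_{k-1}$ have been defined. Choose $0<\varepsilon_k\leq2^{-k}$ with $\varepsilon_k\int_\R|h_{k-1}|^pd\mathfrak m<4^{-k}$. Let $N_k,f_k,g_k$ be given by Lemma \ref{block} for $\varepsilon_k$. On $\T^{N_k+1}$ put
$$\rho_k^\tau(x)=\prod_{j=1}^{N_k}\psi_\tau(x_j),\qquad\alpha_k(x)=\frac1{N_k}\sum_{j=1}^{N_k}e^{-ix_j}.$$
Let $\mathcal G_k$ be the span of $1$, $g_k$, $\alpha_kg_k$ and all $\rho_k^\tau$. It is finite-dimensional, since $\rho_k^\tau$ is a polynomial in $\tau$. We take $\nu_k=\nu(R)$ and $h_k=D_{g_k}^{\nu_k}h_{k-1}$, with $R\geq k$ so large that
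\begin{gather}
\|D_g^{\nu_k}v\|\leq(1+2^{-k})\|\hat g\|_\infty\|v\|,\qquad g\in\mathcal G_k,\quad v\in\mathcal V_{k-1},\label{c1}\\
\sum_{n\neq0,\ |n\cdot\nu_k|<k}|\hat f_k(n)|\leq1/k,\label{c2}\\
\int_{[-k,\infty)}|h_k-h_{k-1}|^p\,d\mathfrak m\leq4^{-k}.\label{c3}
\end{gather}
Step 1 gives \eqref{c1} and \eqref{c2} for large $R$. Since $p\leq1$ and $\mathfrak m$ is invariant under integer translations, the integral in \eqref{c3} is at most
$$\sum_{n\neq0}|\hat g_k(n)|^p\int_{[n\cdot\nu(R)-k,\,\infty)}|h_{k-1}|^p\,d\mathfrak m.$$
The sum over $\mathcal P_{N_k}$ tends to zero as $R\to\infty$, by dominated convergence. The remaining sum is at most $\varepsilon_k\int_\R|h_{k-1}|^pd\mathfrak m<4^{-k}$. So \eqref{c3} also holds for large $R$. Finally, let $\mathcal V_k$ be the span of the functions $D_g^{\nu_k}v$ in \eqref{c1}.

For $\omega_j\in\mathcal G_j$ we write
$$[\omega_1,\dots,\omega_l](t)=D_{\omega_l}^{\nu_l}\cdots D_{\omega_1}^{\nu_1}h_0(t)=\int\varphi(\xi)\prod_{j=1}^l\omega_j(\xi\nu_j)\,e^{i\xi t}\,d\xi.$$
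This expression is multilinear, and $h_l=[g_1,\dots,g_l]$. Since $\prod_j(1+2^{-j})\leq3$, inequality \eqref{c1} gives
\begin{equation}\label{multi}
\|[\omega_1,\dots,\omega_l]\|\leq3\prod_{j=1}^l\|\hat\omega_j\|_\infty.
\end{equation}

\emph{Step 3: proof of (a) and (b).} As $\|\hat g_j\|_\infty\leq1+2^{-j}$, we have $\|h_l\|\leq9$, and $\|h_l'\|\leq9$ by Bernstein's inequality. By \eqref{c3}, $h_l$ converges almost everywhere, hence locally uniformly, to a bounded Lipschitz function $h$. Moreover,
$$\int_{[0,\infty)}|h-h_0|^p\,d\mathfrak m\leq1/3.$$
Since $h_0(0)=1$, this shows that $h(0)\neq0$. It also gives (b), because a Lipschitz function in $L^p(0,\infty)$ tends to zero at $+\infty$. By \eqref{Dprop}, the spectrum of $h$ lies in
$$E=\{\xi\in[0,1]:\ \xi\nu_k\in\supp g_k\ \text{for all }k\}.$$

Let $v\in BUC$ and $\spe(v)\subset E$. The supports of $f_k$ and $g_k$ are disjoint, so $D_{f_k}^{\nu_k}v=0$ by \eqref{Dprop}. Using $\hat f_k(0)=1$ and \eqref{c2}, we get
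$$|v(t)|\leq\frac{\|v\|}k+M_p\sup_{|t'-t|\geq k}|v(t')|.$$
Letting $k\to\infty$ proves (a).

\emph{Step 4: proof of (c).} For $|\tau|\leq2$ we have
$$\hat\psi_\tau(0)=1,\qquad\sum_{m\neq0}|\hat\psi_\tau(m)|\leq3(e^{2a}-1)<1.$$
Hence $\|\hat\rho_j^\tau\|_\infty=1$, and $\rho_j^\tau\geq0$ if $\tau$ is also real. Fix $k$, and for $l>k$ put
$$v_l^\tau=[g_1,\dots,g_k,\rho_{k+1}^\tau,\dots,\rho_l^\tau].$$
This is a polynomial in $\tau$, and $\|v_l^\tau\|\leq9$ for $|\tau|\leq2$. Its $m$-th coefficient therefore has norm at most $9\cdot2^{-m}$, and it has spectrum in $[0,1]$. By Bernstein's inequality and the Arzel\`a--Ascoli theorem, all the coefficients converge locally uniformly along a subsequence. Along it, $v_l^\tau$ converges pointwise for $|\tau|<2$ to a function $v^\tau$, and $\tau\mapsto v^\tau$ is holomorphic with values in $BUC$.

For $\tau\in(-2,2)$, the function $v_l^\tau$ is the transform of a measure on $[0,1]$ of total variation at most
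$$\Big(\prod_{j\leq k}\sup|g_j|\Big)\,[1,\dots,1,\rho_{k+1}^\tau,\dots,\rho_l^\tau](0)\leq3\prod_{j\leq k}\sup|g_j|.$$
This bound does not depend on $l$. So $v^\tau$ is the transform of a finite measure, and $v^\tau\in WAP$. The identity theorem in $BUC/WAP$ now shows that $v^i\in WAP$.

We have $\|\hat g_j-\hat\rho_j^i\|_\infty\leq2^{-j}$. Exchanging one factor at a time in \eqref{multi} gives $\|h_l-v_l^i\|\leq9\cdot2^{-k}$, and so $\|h-v^i\|\leq9\cdot2^{-k}$. Since $k$ is arbitrary, $h\in WAP$.

\emph{Step 5: proof of (d).} The operator $V_k=D_{\alpha_k}^{\nu_k}$ has the required form. The coefficient of $(\alpha_k-2a)\rho_k^i$ at $(n,0)$ is
$$\frac1{N_k}\sum_{j=1}^{N_k}\big(\hat\psi(n_j+1)-2a\hat\psi(n_j)\big)\prod_{j'\neq j}\hat\psi(n_{j'}),$$
and its other coefficients vanish. The terms with $n_j=0$ are zero, because $\hat\psi(1)=2a$. If $n$ has $d$ nonzero coordinates, the modulus of this coefficient is thus at most $d(2a)^{d-1}/N_k\leq\varepsilon_k$. Consequently, the coefficients of $(\alpha_k-2a)g_k$ are bounded by $3\varepsilon_k$. For $l\geq k$, \eqref{multi} gives
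$$\|V_kh_l-2ah_l\|=\|[g_1,\dots,(\alpha_k-2a)g_k,\dots,g_l]\|\leq27\varepsilon_k.$$
We let $l\to\infty$ and recall that $2a=1/5$.
\end{proof}

On the circle, this answers the question of \cite{KOsurvey} within the class of pseudomeasures.

\begin{cor}\label{circle}
For every $p>0$ there is a compact set of uniqueness in $\T$ which supports a nonzero distribution $\Phi$ such that
$$\sup_{n\in\Z}|\hat\Phi(n)|<\infty,\qquad\sum_{n\geq0}|\hat\Phi(n)|^p<\infty.$$
\end{cor}
\begin{proof}
The distribution with coefficients $\hat\Phi(n)=h(n)$ is supported on $-E$, and $\hat\Phi(0)\neq0$.
\end{proof}

The following theorem realizes $h$ as a signal of a reflexive exosystem. The passage from a weakly almost periodic function to a reflexive space is a known use of the interpolation method of \cite{DFJP}; see \cite{Meg}.

\begin{thm}\label{main}
For every $p>0$ there is an exosystem \eqref{exo} on a reflexive Banach space $W$, with bounded generator $S$, which has the following properties.
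\begin{itemize}
\item[(a)] $\sigma(S)\subset iE$, where $E\subset[0,1]$ is a compact set of uniqueness.
\item[(b)] Every signal $QT_S(t)w$, with $Q\in W^*$ and $w\in W$, tends to zero as $t\to+\infty$, and some nonzero such signal lies in $L^p(0,\infty)$. In particular, the exosystem does not generate admissible reference signals.
\item[(c)] The exosystem with generator $-S$ generates admissible reference signals.
\end{itemize}
\end{thm}
\begin{proof}
Take $E$ and $h$ from Theorem \ref{signal}. Let $X\subset BUC$ be the closed span of the translates of $h$, and let $B_X$ be its unit ball. Every element of $X$ lies in $C_0^+$ and has spectrum in $E$. By Theorem \ref{signal}(c) and Krein's theorem, the closed absolutely convex hull $\mathcal C$ of the translates of $h$ is weakly compact. Let $|\cdot|_j$ be the gauge of $2^j\mathcal C+2^{-j}B_X$, and put
$$W=\Big\{v\in X:\ \|v\|_W^2=\sum_{j\geq1}|v|_j^2<\infty\Big\}.$$
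By \cite[Lemma 1]{DFJP}, $W$ is a reflexive Banach space which contains $\mathcal C$ and embeds continuously in $X$. Point evaluations are thus continuous on $W$ and separate its points. By reflexivity, a bounded sequence in $W$ that converges pointwise also converges weakly to the same limit.

The translations $T_S(t)v=v(\cdot+t)$ preserve $\mathcal C$ and $B_X$, so they act isometrically on $W$. By the preceding observation this group is weakly continuous, and hence strongly continuous. By the same observation, $T_S(t)w\to0$ weakly as $t\to+\infty$. For $Qv=v(0)$ we have $QT_S(t)h=h(t)$. This proves (b).

Let $\kappa$ be a Schwartz function such that $\xi\mapsto\int\kappa(t)e^{i\xi t}dt$ has compact support disjoint from $E$. For $w\in W$, all point values of $\int\kappa(t)T_S(t)w\,dt$ vanish, so this element of $W$ is zero. Hence every scalar signal has spectrum in $E$, which gives (a). Bernstein's inequality, applied to these signals, gives $\|T_S(t)-I\|\leq|t|$. So $S$ is bounded.

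Finally, the operators $V_k$ of Theorem \ref{signal}(d) commute with translations and are contractions on both $X$ and $W$. Therefore $V_kv\to v/5$ in $X$ for all $v\in X$, and $V_kw\to w/5$ weakly in $W$ for all $w\in W$. If $Q\in W^*$ and $QT_S(-t)w\to0$ as $t\to+\infty$, then $Qw=5\lim_kQV_kw=0$. This proves (c).
\end{proof}

\section{Application: Necessity of the regulator equations}
We now translate the results back to the regulation problem through Proposition \ref{equiv}.

\begin{exm}[\textbf{Exosystems with a Cantor spectrum}]
For $\theta>2$ let
$$E_\theta=\Big\{\sum_{j\geq1}\epsilon_j\theta^{-j}:\ \epsilon_j\in\{0,1\}\Big\}.$$
Recall that $\theta$ is a Pisot number if it is an algebraic integer whose other conjugates have modulus less than $1$. By the theorems of Salem and Zygmund \cite{Salem}, $E_\theta$ is covered by finitely many sets of type $H^{(d)}$ when $\theta$ is a Pisot number, and carries a nonzero Rajchman measure otherwise. Theorem \ref{suff} and Proposition \ref{hilbert} show that $E_\theta$ is admissible exactly when $\theta$ is a Pisot number.

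For instance, if $\sigma(S)\subset iE_3$, then every regulating law with $BL+P$ conform comes from a solution of \eqref{regeq}. For $E_{7/2}$, which has smaller Hausdorff dimension, this assertion is false.
\end{exm}

\begin{exm}[\textbf{Regulation without regulator equations}]
Take the exosystem of Theorem \ref{main} and put $Q_0v=v(0)$. Consider the controllable and observable plant
$$\dot z(t)=-z(t)+u(t),\qquad y(t)=(z(t),z(t)),$$
with $Z=U=\C$, $Y=\C^2$, $P=0$ and reference signal $y_r(t)=(Q_0w(t),0)$. For the law $u=0$, the closed-loop semigroup is exponentially stable and $BL+P=0$ is conform. The error is
$$e(t)=\big(e^{-t}z_0-w_0(t),\ e^{-t}z_0\big),\qquad z_0\in\C,\quad w_0\in W.$$
It tends to zero for all initial states, and it lies in $L^p(0,\infty)$ when $w_0=h$. However, the second regulator equation reads $(\Pi,\Pi)=(Q_0,0)$ and has no solution. So admissibility in Proposition \ref{equiv} cannot be replaced by uniqueness, even for a one-dimensional plant and a reflexive exosystem with bounded generator.
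\end{exm}

\begin{rem}
This example is consistent with \cite[Theorem 4.9]{BBMS}, where admissibility is replaced by a polynomial bound on the error that is uniform over regular initial states. In our construction the set $E$ depends on $p$, and no pointwise rate is obtained. We do not know whether a set of uniqueness can contain the spectrum of a single nonzero $h\in BUC$ with $h(t)=O(t^{-\beta})$ as $t\to+\infty$ for some $\beta>0$.
\end{rem}

\end{document}
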